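# Schematic Refutations of Weak Pigeonhole Principles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refutation schema describes an infinite sequence of resolution refutations by finitely many derivations and a call graph. We ask how many pigeons the schematic calculus of Cerna, Leitsch and Lolic needs in order to refute that they fit into $n$ holes. Call a system of recursive formula definitions *plain* if it uses no global variables and no arithmetic beyond successor and order. We prove that, for large $n$, every refutation schema over a plain system needs more than $2^{n^\varepsilon}$ pigeons, where $\varepsilon>0$ depends on the schema. The call graph is arbitrary, and the definitions may use simultaneous recursion. Conversely, for every $\delta>0$, some such schema succeeds with $2^{\delta n}$ pigeons for large $n$. If the definitions may use either global variables or primitive recursive arithmetic, then $n+1$ pigeons suffice.

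## 1 Introduction

An inductive argument can be represented by a recursively defined sequence of proofs. Schematic cut-elimination by resolution [11] analyses such sequences, and its hardest step is to refute a recursively defined formula. Cerna, Leitsch and Lolic [7] introduced the calculus $\mathrm{RPL}_0^\Psi$ for this task. It provides resolution on defined formulas, indexed families of variables called global variables, and mutual recursion between proofs, controlled by a call graph. The framework has since been used to extract Herbrand systems and to study cyclic proofs [15, 16].

The application in [7] is a pigeonhole principle weakened by a monotonicity assumption. We ask how much weakening is necessary, and measure it in the way customary in proof complexity, by the number of pigeons. The difficulty is that an interactive user may introduce new recursive definitions and design the call graph freely. A lower bound has to defeat all these choices.

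Earlier negative results concern more restricted calculi. Condoluci [8] proved incompleteness for resolution schemata with restricted forms of recursion, and Hetzl and Vierling [14] proved unprovability results for clause set cycles.

The classical bounds of proof complexity do not answer the question either. The resolution lower bounds of Raz and Razborov [19, 20] allow any number of pigeons, but no auxiliary definitions. The bounded-depth Frege lower bounds of [4, 5] concern $n+1$ and $(1+1/\mathrm{polylog}\,n)n$ pigeons. With $2n$ pigeons there are bounded-depth proofs of size quasi-polynomial in $n$ [17, 18]. So throughout most of the range of our lower bound, the individual formulas have bounded-depth proofs of size polynomial in their length.

We obtain three results.

1. Over plain definitions, every refutation schema needs more than $2^{n^\varepsilon}$ pigeons, for some $\varepsilon>0$ and all large $n$ (Theorem 3). Thus $2n$, $n^2$ and $n^{\log n}$ pigeons are all too few. This holds even if the call graph is not computable.
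2. Over plain definitions, $2^{\delta n}$ pigeons suffice, for every fixed $\delta>0$ and large $n$ (Theorem 1).
3. Both restrictions in the definition of plainness are needed. With global variables, renamed as in the examples of [7], or with the bit function, $n+1$ pigeons suffice (Theorems 4 and 5).

In particular, global variables lower the required number of pigeons from exponential to $n+1$, although the formula being refuted has no individual variables.

The lower bound uses an adversary in the style of Atserias and Dalmau [2]. It also uses the composition method of Feferman, Vaught and Shelah [12, 21], applied to finite-automaton quantifiers [3]. The new ingredient is a construction that squares the number of pigeons the adversary can handle while multiplying the number of holes by a constant.

## 2 A Motivational Example

Let $R(i,j)$ say that pigeon $i$ sits in hole $j$, and put

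$$\mathrm{PHP}(m,n)=\bigwedge_{i<m}\bigvee_{j<n}R(i,j)\ \wedge\ \bigwedge_{j<n}\bigwedge_{i<m}\bigwedge_{i'<i}\neg\bigl(R(i,j)\wedge R(i',j)\bigr).$$

Each iterated connective abbreviates a predicate symbol defined by recursion on its bound. We call the two kinds of conjuncts *pigeon axioms* and *hole axioms*. The formula is unsatisfiable exactly when $m>n$.

For $m=2^n$ there is a simple schematic refutation. Introduce

$$U(b,j)=\bigvee_{i<b}R(i,j),\qquad \mathrm{Free}(a,b,k)=\bigwedge_{j<k}\bigl(U(b,j)\to U(a,j)\bigr).$$

Given the hole axioms, $\mathrm{Free}(a,b,k)$ says that the pigeons in $[a,b)$ avoid the first $k$ holes. If an interval avoids $k$ holes, one of its halves avoids $k+1$. After $n$ halvings we reach a pigeon that avoids every hole. Grouping pigeons into blocks in this way is familiar from Buss and Pitassi [6].

One might expect better definitions to reduce $2^n$ to a polynomial. The obstacle is that a sequent mentions only a few numbers and carries only a bounded amount of information about them.

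Suppose an adversary can pretend, against such sequents, that $M$ pigeons fit into $N$ holes. She arranges about $M^2$ pigeons in $M$ rows, and the holes in a constant number of columns. Each row has one large cell, which she places in a column not currently under inspection. Its other cells are decoys of constant size that the formulas cannot distinguish from the large cell. She now uses her pretence twice: to fit the large cell into $N$ holes, and to fit the $M$ cells of a column into $N$ slots. Only $O(N)$ holes are needed. Sections 4 and 5 make this argument precise.

## 3 Schematic Language and Calculus

As in the main example of [7], we identify the sort of individuals with the sort of numbers. A *global variable* $X$ supplies an individual variable $X(\vec a)$ for each tuple of numerals $\vec a$ of a fixed length. We treat $\top,\bot,\to,\leftrightarrow$ as abbreviations and write $[N]=\{0,\dots,N-1\}$.

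**Definition 1 (definition system).** A *definition system* $\Psi$ is a finite sequence of blocks. A block introduces predicate symbols $P_1,\dots,P_r$ by equations

$$P_u(\vec x,0)=B_u(\vec x),\qquad P_u(\vec x,s(y))=S_u\bigl(\vec x,y,P_1(\vec x,y),\dots,P_r(\vec x,y)\bigr).$$

The right-hand sides are Boolean combinations of the displayed recursive calls, ordinary atoms, and atoms with symbols from earlier blocks. They contain only the displayed variables. The entries of $\vec x$ may be parameters, individual variables or global variables.

The definitions in [7] have $r=1$. Our upper bounds use only that case. We always assume that $\Psi$ contains the definition of PHP.

**Definition 2 (plain system).** The system $\Psi$ is *plain* if:

1. its equations contain no global variables;
2. each argument term in its equations denotes a function that is first-order definable in $(\mathbb N,<)$, when all uninterpreted function symbols are read as the constant $0$.

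Condition 2 admits zero, successor, predecessor, case distinctions by comparisons, and iterates of uninterpreted functions. It excludes addition. A plain system can count modulo any fixed number, run any finite automaton along an index, and nest such constructions. Plainness restricts only the predicate definitions. Derivations and calls may contain arbitrary terms.

**Definition 3 ($\mathrm{RPL}_0^\Psi$, after [7]).** A *refutation* of $F$ is a derivation of the empty sequent from $\vdash F$ and tautological sequents. The rules are elimination of connectives, replacement of a defined atom by the right-hand side of its equation or conversely, and resolution:

$$\frac{\Gamma\vdash\Delta,A_1,\dots,A_\alpha\qquad B_1,\dots,B_\beta,\Pi\vdash\Lambda}{(\Gamma,\Pi\vdash\Delta,\Lambda)\Theta}.$$

Here the substitution $\Theta$ makes all the $A_i$ and $B_j$ equal after evaluation.

The premises of a resolution are renamed apart. As in the two-parameter example of [7], the step may undo the renaming of a global variable. Thus cut is available. With the tautological sequents, it derives any propositional consequence of finitely many sequents and defining equations.

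**Definition 4 (refutation schema, after [7]).** A *refutation schema* has finitely many proof symbols. Each has parameters, an end-sequent, a finite partition of the parameter assignments, and one derivation for each part. Leaves may call proof symbols with new parameter values, and a call graph ensures termination.

The schema is evaluated by computing numeric terms and replacing calls by their derivations. Defined atoms stay folded. The schema *refutes* $\mathrm{PHP}(m,n)$ if its evaluation at $(m,n)$ is a refutation of that formula.

The *width* of a derivation is the largest number of atom occurrences in one of its sequents. A defined atom counts as one.

**Proposition 1.** *The evaluations of a refutation schema have bounded width.*

*Proof.* Each of their sequents is obtained from one of finitely many sequents by instantiating terms. ∎

This is the only property of schemata used in the lower bound.

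For the upper bounds, an induction becomes a proof symbol that calls itself with smaller counters and otherwise calls only earlier symbols. To obtain a call graph in the sense of [7], put the counters first, order tuples lexicographically, and pad earlier symbols to larger arity. The partitions make the numerical case distinctions.

**Proposition 2.** *For $j<k$, the sequent $\bigwedge_{i<k}F(i)\vdash F(j)$ has a schematic derivation. A schematic derivation of $\Gamma\vdash\Delta,F(j)$ for all $j<k$, with $\Gamma,\Delta$ independent of $j$, yields one of $\Gamma\vdash\Delta,\bigwedge_{i<k}F(i)$. The dual statements hold for disjunction.*

*Proof.* Use induction on the bound of the iterated connective, applying its defining equation once in each step. ∎

**Theorem 1.** *For each $q\ge1$, one refutation schema over a plain system refutes $\mathrm{PHP}(m,n)$ whenever $m\ge(q+1)^{\lceil n/q\rceil}$. Hence, for each $\delta>0$, one such schema works for all large $n$ and all $m\ge2^{\delta n}$.*

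*Proof.* The definitions of $U$ and Free are plain. Proposition 2 gives the monotonicity sequents $U(a,j)\vdash U(b,j)$ for $a\le b$. By induction on $l$ we derive

$$\mathrm{Free}\bigl(a,a+(q+1)^l,k\bigr)\vdash\qquad\text{whenever } a+(q+1)^l\le m\text{ and }k+ql\ge n.$$

Let $l=0$. For $j<n$, the atom $R(a,j)$ gives $U(a+1,j)$ and hence $U(a,j)$, contradicting the hole axioms. So the pigeon axiom for $a$ is contradicted.

For the step to $l+1$, put $a_u=a+u(q+1)^l$ for $0\le u\le q+1$. By monotonicity, $\mathrm{Free}(a_0,a_{q+1},k)$ implies each $\mathrm{Free}(a_u,a_{u+1},k)$. For each of the $q$ values $j=k,\dots,k+q-1$, the sequence $U(a_0,j),\dots,U(a_{q+1},j)$ changes truth value at most once. There are $q+1$ intervals, so a propositional derivation depending only on $q$ gives

$$\mathrm{Free}(a_0,a_{q+1},k)\vdash\mathrm{Free}(a_0,a_1,k+q),\dots,\mathrm{Free}(a_q,a_{q+1},k+q).$$

Cut this with $q+1$ recursive calls.

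Finally take $a=k=0$ and $l=\lceil n/q\rceil$, where the antecedent unfolds to $\top$. For the last assertion choose $q$ with $\log_2(q+1)/q<\delta$. ∎

## 4 A Scaffolding for the Lower Bound

Throughout this section fix integers $\rho\ge3$ and $d,w\ge1$. They bound the number of automaton states, the nesting depth, and the number of elements under inspection.

### 4.1 Types

For words over a finite alphabet, write $u\approx v$ if they induce the same map on states in every deterministic automaton with $\rho$ states. This equivalence has finitely many classes and is compatible with concatenation. It is also preserved by *morphisms*, which replace each letter by a possibly empty word, because an automaton composed with a morphism is again an automaton with $\rho$ states.

A *structure* is a nonempty finite set with one or two linear orders. A *bi-order* has two: the pigeon order $<_1$ and the hole order $<_2$. It represents a bijection between a line of pigeons and a line of holes.

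**Definition 5 (type).** The type $\mathrm{tp}_0(\vec a)$ records the order relations among the entries of $\vec a$. The type $\mathrm{tp}_{e+1}(\vec a)$ consists of $\mathrm{tp}_e(\vec a)$ and, for each order, the $\approx$-class of the word

$$\bigl(\mathrm{tp}_e(\vec a,x)\bigr)_x,$$

where $x$ runs through the structure in that order. The $e$-type of a structure is the $e$-type of its empty tuple.

Below, "determines" always refers to a function that does not depend on the structure.

**Proposition 3.**

1. *There are finitely many $e$-types of tuples of each length.*
2. *Let $e'\le e$ and let $\vec b$ be formed from entries of $\vec a$. Then $\mathrm{tp}_e(\vec a)$ determines $\mathrm{tp}_{e'}(\vec b)$. It also determines this type with one order forgotten, and in the initial segment below an entry of $\vec a$, provided the segment is nonempty and contains $\vec b$.*
3. *The type $\mathrm{tp}_1(\vec a)$ determines which entries are first, last or adjacent in each order.*

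*Proof.* Parts 1 and 2 follow by induction on the depth. In part 2, each new word is a morphic image of an old one, with the letters outside the segment erased. For part 3, the class of a word determines which letters occur in it. So it determines whether there is an element before, after or between given entries. ∎

### 4.2 Grids

Put $L=2w$. The following construction is an inflation of a permutation in the sense of [1].

**Definition 6 (grid).** Let $\sigma$ be a bi-order. For $a\in\sigma$ and $j\in[L]$, let $\beta_{a,j}$ be a bi-order, called a *cell*. The *grid* consists of the triples $(a,j,b)$ with $b\in\beta_{a,j}$. Its pigeon order is lexicographic in $(a,j,b)$, using $<_1$. Its hole order is lexicographic in $(j,a,b)$, using $<_2$.

The *$e$-profile* of a tuple $\bigl((a_u,j_u,b_u)\bigr)_u$ consists of $\mathrm{tp}_e(\vec a)$, the numbers $j_u$, and, for each occupied cell, the $e$-type of the subtuple lying in that cell.

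**Proposition 4.** *Suppose all cells have $d$-type $\tau$. For $e\le d$, the $e$-type of a tuple in the grid is determined by $\tau$ and its $e$-profile. The same holds for grids carrying only the pigeon order or only the hole order.*

*Proof.* The case $e=0$ is immediate. Assume the claim for some $e<d$, and fix $\tau$ and the $(e+1)$-profile of a tuple $\vec g$.

The $e$-profile of $(\vec g,(a,j,b))$ is then a function of $j$, $\mathrm{tp}_e(\vec a,a)$ and $\mathrm{tp}_e(\vec b,b)$. Here $\vec b$ is the possibly empty subtuple in the cell $(a,j)$. The first two items tell us which entries form $\vec b$. The type $\mathrm{tp}_{e+1}(\vec b)$ is known from the profile, or from $\tau$ if $\vec b$ is empty.

Consider the word defining $\mathrm{tp}_{e+1}(\vec g)$ for either order. By the induction hypothesis, the factor contributed by the cell $(a,j)$ is a morphic image of the corresponding word for $\vec b$. Its class therefore depends only on $j$ and the letter $\alpha=\mathrm{tp}_e(\vec a,a)$. Choose a representative $f_j(\alpha)$ of this class.

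Let $V$ be the word $(\mathrm{tp}_e(\vec a,a))_a$ for the same order of $\sigma$. Its class is part of the profile. For the pigeon order, the whole word is equivalent to the image of $V$ under $\alpha\mapsto f_0(\alpha)\cdots f_{L-1}(\alpha)$. For the hole order, it is equivalent to $f_0(V)\cdots f_{L-1}(V)$. Both classes are determined. The same proof applies with a single order. ∎

### 4.3 Simulations

The adversary attaches numbers to a few elements of a genuine bi-order. She may exchange the bi-order as long as the type of these elements is preserved.

**Definition 7 (chart, simulation).** A *chart* of size $(M,N)$ consists of a bi-order $\sigma$ and a list of at most $w$ *pebbles*. Pebble $u$ has an element $a_u\in\sigma$, a pigeon number $p_u\in[M]$ and a hole number $h_u\in[N]$. We require that

- $\vec a$ has the same $d$-type in $(\sigma,<_1)$ as $\vec p$ has in $[M]$;
- $\vec a$ has the same $d$-type in $(\sigma,<_2)$ as $\vec h$ has in $[N]$.

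A *simulation* of size $(M,N)$ is a nonempty set of such charts whose bi-orders all have the same $d$-type. It must be closed under deleting and reordering pebbles, and have the following *extension property*.

Suppose one of its charts has fewer than $w$ pebbles, and either a pigeon number or a hole number is requested. Then it contains a chart with one additional pebble that carries the requested number. In this chart the old pebbles have their old numbers, and their elements have the same joint $d$-type in the bi-order as before.

In any chart, the conditions $a_u=a_v$, $p_u=p_v$ and $h_u=h_v$ are equivalent.

**Example 1.** A bi-order with $\nu$ elements gives a simulation of size $(\nu,\nu)$. Label each element by its ranks in the two orders.

There are finitely many $d$-types of bi-orders. Hence there is a constant $\nu_0$ such that each is realized by a bi-order with at most $\nu_0$ elements. These small bi-orders serve as the decoys.

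**Proposition 5 (squaring).** *If there is a simulation of size $(M,N)$ with $N\ge L$, then for some $1\le\nu\le\nu_0$ there is one of size*

$$M^*=M\bigl(M+(L-1)\nu\bigr),\qquad N^*=L\bigl(N+(N-1)\nu\bigr).$$

*Proof.* Let $\mathcal S$ be the given simulation and $\tau$ the type of its bi-orders. Choose a bi-order $\beta$ of type $\tau$ with $\nu\le\nu_0$ elements. Let $\mathcal S_0$ be its simulation from Example 1.

Divide $[M^*]$ into $M$ equal intervals, the *rows*, and $[N^*]$ into $L$ equal intervals, the *columns*. A row can be cut into $L$ consecutive slots, one distinguished slot of length $M$ and the others of length $\nu$. A column can be cut into $N$ slots, one distinguished slot of length $N$ and the others of length $\nu$. In each case the cutting is specified by the index of the distinguished slot.

*The charts.* A new chart is specified by the following data.

1. A chart $(\sigma,\vec a,\vec p,\vec h)$ in $\mathcal S$, called the *row chart*.
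2. A column $j_u\in[L]$ for each pebble $u$.
3. A partial matching $\mu$ between $[N]$ and $[L]$ that covers every $h_u$ and every $j_u$.
4. For each occupied pair $(a,j)$, a *cell chart* whose pebbles are indexed by the $u$ with $(a_u,j_u)=(a,j)$. It belongs to $\mathcal S$ if $\mu(h_u)=j_u$, and to $\mathcal S_0$ otherwise. Write $(b_u,p'_u,h'_u)$ for its pebbles.

Form the grid over $\sigma$ whose occupied cells are the bi-orders of the cell charts and whose other cells are copies of $\beta$. Pebble $u$ is placed on $(a_u,j_u,b_u)$.

To find its pigeon number, cut row $p_u$ with distinguished slot $\mu(h_u)$, and take element $p'_u$ of slot $j_u$. To find its hole number, cut column $j_u$ with distinguished slot $\mu^{-1}(j_u)$, and take element $h'_u$ of slot $h_u$. Both slots are distinguished exactly when $\mu(h_u)=j_u$, so their lengths match the size of the cell chart.

Pebbles in the same row prescribe the same cutting. Cut the remaining rows arbitrarily. Then $[M^*]$ is a grid over $[M]$ with the pigeon order only. Its cells $[M]$ and $[\nu]$ have the $d$-type of $(\beta,<_1)$. The new pigeon numbers have the same $d$-profile as the pebbled elements have with respect to $<_1$. Proposition 4 gives the first chart condition. The second follows in the same way, viewing $[N^*]$ as a grid over $[N]$ with the hole order only.

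By Proposition 4, all the new bi-orders have the same $d$-type. Deleting a pebble may leave a cell of type $\tau$ unoccupied. We admit any bi-order of type $\tau$ in place of $\beta$ in unoccupied cells, which affects none of the arguments above. The family is then closed under deleting and reordering pebbles.

*Extension.* Suppose there are fewer than $w$ pebbles. Discard the edges of $\mu$ that meet no $h_u$ and no $j_u$. This changes no numbers and leaves at most $2w-2$ edges. Since $N\ge L=2w$, there is room to add two edges.

A requested pigeon number lies in some row $p$. Extend the row chart by a pebble with pigeon number $p$, and let $h$ be its hole number. If $h$ is unmatched, match it to an unmatched column. The cutting of row $p$ is now fixed, so the request identifies a slot $j$ and an offset $p'$. If $j$ is unmatched, match it to an unmatched element of $[N]$. Finally extend the relevant cell chart by a pebble with pigeon number $p'$. If that cell was unoccupied, start from a chart without pebbles in the simulation prescribed by item 4.

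A requested hole number lies in some column $j$. Match $j$ if necessary. The request now identifies a slot $h$ and an offset $h'$. Extend the row chart by a pebble with hole number $h$, match $h$ if necessary, and extend the cell chart by a pebble with hole number $h'$.

In both cases the old pebbles keep their numbers and their $d$-profile. By Proposition 4 they keep their $d$-type. ∎

**Theorem 2.** *There is a constant $C=C(\rho,d,w)\ge2$ such that, for every $\ell$, there is a simulation of size $(M,N)$ with $M\ge2^{2^\ell}$ and $N\le C^{\ell+1}$.*

*Proof.* Start with Example 1 at size $(L,L)$ and apply Proposition 5 $\ell$ times. Each application gives $M^*\ge M^2$ and $N\le N^*\le CN$, where $C=L(1+\nu_0)$. ∎

## 5 The Lower Bound for Plain Schemata

A simulation keeps pigeons and holes on separate lines. A formula schema has only one line, so it can use the hole of one pigeon as the index of another. We separate the two roles by a chain of translations that is too long for a definition to follow. The doubling radii below are the usual device in locality arguments [13].

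### 5.1 Positions and Descriptions

Fix $\rho,d$ and a number $k$. Put $w=2k+1$ and $t=2^{d+1}+1$. Take a simulation of size $(M,N)$ with $M>N$, and a number $Z>tN+M$.

Divide $[Z]$ into consecutive *levels*. Levels $0,\dots,t$ have length $N$, level $t+1$ has length $M-N$, and level $t+2$ is the remainder. Each number has a level and an offset within it.

The adversary will pretend that $R$ translates each level $i<t$ onto level $i+1$, and maps the $M$ numbers in levels $t$ and $t+1$ into level $0$.

**Definition 8 (position).** A *position* consists of at most $k$ numbers in $[Z]$ and a chart of the simulation with the following pebbles.

- There is a *marker*, with pigeon number $N$.
- Each number of level at most $t$, with offset $x$, has a *hole pebble* with hole number $x$ and a *pigeon pebble* with pigeon number $x$.
- Each number of level $t+1$, with offset $x$, has a pigeon pebble with pigeon number $N+x$.

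Positions exist by the extension property. We can also drop numbers from a position and add others, up to $k$ in total. The retained pebbles keep their numbers and their joint $d$-type.

Let $\sigma$ be the bi-order of a position. Its numbers of level at most $t$ have three representations: their offsets in $[N]$, their hole pebbles in $(\sigma,<_2)$, and their pigeon pebbles in the part of $(\sigma,<_1)$ below the marker. By the chart conditions and Proposition 3,

$$\text{these three tuples have the same } d\text{-type.}\tag{1}$$

For $e\le d$, call level $i$ *$e$-low* if $i\le2^e$, and *$e$-high* if $t-2^e\le i\le t+1$. No level is both. An *$e$-window* is either an interval of $\{0,\dots,t\}$ whose endpoints differ by at most $2^e$, or the set $\{t+2\}$.

**Definition 9 (description).** Let $\vec z$ be a tuple of numbers of a position. Its *description* $D_e(\vec z)$ consists of:

1. the levels of its entries;
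2. for each $e$-window, the $e$-type of the offsets of the entries in that window, taken in $[N]$, or in the set of offsets of level $t+2$ for that level;
3. the joint $e$-type in $\sigma$ of the marker, the hole pebbles of the $e$-low entries, and the pigeon pebbles of the $e$-high entries.

A description determines the descriptions of smaller depth and those of subtuples. It is unchanged when other numbers are dropped or added.

To evaluate a recursion, we need a line for it to run along. Given a position and $e<d$, obtain the line $\Lambda_e$ from $[Z]$ as follows.

- Replace each $e$-low level by a copy of $(\sigma,<_2)$.
- Replace each $e$-high level $i\le t$ by a copy of the part of $(\sigma,<_1)$ below the marker.
- Replace level $t+1$ by the rest of $(\sigma,<_1)$.

Every number of the position has a place in $\Lambda_e$, given by its pebble or its offset. By the chart conditions and Proposition 3, these places are ordered like the numbers, $0$ is first, and consecutive numbers are adjacent.

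For any $y\in\Lambda_e$, define $D_e(\vec z,y)$ by Definition 9, with two conventions. If $y$ lies in a replaced level, it acts as its own pebble. Windows containing the level of $y$ are evaluated in the order of which that level is a copy, using the corresponding representation of the entries of $\vec z$.

By (1), this agrees with Definition 9 when $y$ is the place of a number of the position. Moreover, $D_e(\vec z,y)$ determines how $y$ compares with each entry of $\vec z$. It also determines $D_e(\vec z\,',y)$ for each subtuple $\vec z\,'$.

**Proposition 6.** *For $e<d$, the description $D_{e+1}(\vec z)$ determines the $\approx$-class of the word $(D_e(\vec z,y))_{y\in\Lambda_e}$, uniformly over all positions.*

*Proof.* Fix $D_{e+1}(\vec z)$ and let $\vec b$ be the tuple in its third component. It suffices to determine the class of the factor belonging to each level $i$. The components of a letter that do not involve $y$ are already known.

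Suppose $i$ is $e$-low. Every $e$-window containing $i$ consists of $(e+1)$-low levels, so all the required pebbles occur in $\vec b$. Hence the letter is a function of $\mathrm{tp}_e(\vec b,y)$. The factor is a morphic image of the word for $<_2$ in the definition of $\mathrm{tp}_{e+1}(\vec b)$, whose class is known.

Suppose $i$ is $e$-high. Every $e$-window containing $i$ consists of $(e+1)$-high levels. The same argument applies to $<_1$, using Proposition 3(2) for types below the marker. The morphism erases the letters on the wrong side of the marker.

For any other $i$, the element $y$ does not enter the third component. All $e$-windows containing $i$ lie in one $(e+1)$-window. The letter is a function of the $e$-type of $y$ together with the offsets in that window. The class of the word formed by these types is recorded in the second component of $D_{e+1}(\vec z)$. ∎

### 5.2 Evaluating Defined Symbols

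In a position containing $z$ and $z'$, declare $R(z,z')$ true in exactly two cases:

- $z$ has level $i<t$, $z'$ has level $i+1$, and their offsets agree;
- $z$ has level $t$ or $t+1$, $z'$ has level $0$, and the pigeon pebble of $z$ and the hole pebble of $z'$ lie on the same element.

Declare all other ordinary predicates false. These values, and the order relations among numbers, are determined by $D_0$. From now on terms are evaluated with uninterpreted function symbols read as $0$.

**Proposition 7.** *Let $\Psi$ be plain. There are constants $\rho,d,c$, depending only on $\Psi$, for which the defined atoms can be given truth values in all positions so that:*

1. *the value of $P(\vec z)$ depends only on $P$ and $D_d(\vec z)$;*
2. *the instance of a defining equation at $\vec z$ holds in every position containing all natural numbers within distance $c$ of $0$ or of an entry of $\vec z$.*

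*Proof.* Take $\rho\ge3$ with $\rho\ge2^r$ for every block length $r$.

We first deal with terms. Let $z'$ be $0$, or the successor or predecessor of an entry $z_i$, and suppose the position contains $z'$. In the word of Proposition 6, exactly one letter records $y=z_i$. The description $D_e(\vec z,z')$ is the first letter of the word, or the letter just after or before this one. A three-state automaton can test whether that letter is a specified one. Thus $D_{e+1}(\vec z)$ determines $D_e(\vec z,z')$. The first letter also tells us whether $z_i=0$, in which case its predecessor is $0$.

Let $\vec z^{\,+}$ list the numbers $0,\dots,c$ and $\max(z_i+v,0)$ for $|v|\le c$. By iteration, $D_e(\vec z^{\,+})$ is determined by a description of $\vec z$ whose depth exceeds $e$ by at most the length of $\vec z^{\,+}$.

The structure $(\mathbb N,<,0,s)$ has quantifier elimination. Consequently, the value of a definable function always lies within a fixed distance of $0$ or of an argument. Which of these candidates is the value is decided by comparisons with bounded shifts. Choose $c\ge1$ large enough for all argument terms of $\Psi$. Then each such term evaluates at $\vec z$ to an entry of $\vec z^{\,+}$, selected by $D_0(\vec z^{\,+})$.

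Now proceed through the blocks. Suppose the values of all earlier symbols are determined by descriptions of some fixed depth. By the preceding paragraphs, there is a larger depth $e$ with the following property. In positions containing the required neighbours, the right-hand sides of the base equations give a vector

$$I(D_e(\vec x))\in\{0,1\}^r,$$

and those of the step equations give a map

$$T(D_e(\vec x,y))\colon\{0,1\}^r\to\{0,1\}^r.$$

The functions $I$ and $T$ do not depend on the position. Extend them arbitrarily to all other descriptions.

To define the values of $P_1(\vec x,z),\dots,P_r(\vec x,z)$, start with $I(D_e(\vec x))$ and apply, in order, the maps $T(D_e(\vec x,y))$ for the $y\in\Lambda_e$ preceding $z$.

This is the run of an automaton with $2^r$ states on the word $(D_e(\vec x,z,y))_y$, where letters with $y\ge z$ act as the identity. By Proposition 6, its result is determined by $D_{e+1}(\vec x,z)$. The base equations hold because $0$ is first in $\Lambda_e$. The step equations hold because $z+1$ immediately follows $z$, and the description at the place of $z$ is $D_e(\vec x,z)$.

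The increase in depth at each block depends only on $\Psi$. So a sufficient $d$ can be fixed before $t$ and the simulation are chosen. ∎

### 5.3 Refutations of Bounded Width

**Theorem 3.** *For every plain system $\Psi$ and every $W$ there are $\varepsilon>0$ and $n_0$ such that $\mathrm{PHP}(m,n)$ has no $\mathrm{RPL}_0^\Psi$ refutation of width at most $W$ when*

$$n\ge n_0\quad\text{and}\quad m\le2^{n^\varepsilon}.$$

*Consequently, for every refutation schema over a plain system there is $\varepsilon>0$ such that, for large $n$, it refutes $\mathrm{PHP}(m,n)$ only if $m>2^{n^\varepsilon}$.*

*Proof.* We may assume that $W$ bounds the number of atoms in each defining equation. Take $\rho,d,c$ from Proposition 7. Each step of the argument below involves $O(W)$ atoms, their arguments, and neighbours within distance $c$. Choose $k$, depending only on $\Psi$ and $W$, to bound the count of these numbers. This fixes $w$, $t$ and the constant $C$ of Theorem 2.

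Put $\varepsilon=1/(2\log_2C)$. For large $n$, let $\ell$ be maximal with $(t+1)C^{\ell+1}\le n$. Then $2^\ell\ge n^\varepsilon$. Theorem 2 supplies a simulation with

$$(t+1)N\le n,\qquad M\ge2^{n^\varepsilon}\ge m,\qquad M>N.$$

Suppose there is a refutation of width at most $W$. Propagate its substitutions from the root to the leaves, replace the remaining variables by $0$, and evaluate all terms. Since no defined predicate has a global variable as an argument, this changes only the arguments of atoms. We obtain a ground refutation of the same width, in which the formulas resolved upon have identical complete unfoldings.

Choose $Z>tN+M$ to exceed by more than $c$ every number met when unfolding $\mathrm{PHP}(m,n)$ and the formulas of this refutation.

Call a ground formula or sequent *valid* if it is true in every position containing its numbers. To prove validity, it suffices to check the positions containing some fixed larger set of at most $k$ numbers. Indeed, we can drop irrelevant numbers and add the missing ones without changing the relevant descriptions.

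It follows that the instances of defining equations that we need are valid. It also follows that a propositional consequence of valid sequents is valid, provided at most $k$ numbers are involved altogether.

*The rules preserve validity.* Only resolution needs a further argument. Let $F$ and $G$ be two formulas resolved upon. They have at most $W$ atoms each and the same complete unfolding. We show that $F\leftrightarrow G$ is valid, by induction on the total number of connectives and unfolding steps in their evaluations.

If either is a defined atom, replace it by the right-hand side of its equation, which again has at most $W$ atoms. Otherwise they are the same ordinary atom, or they have the same main connective and the induction hypothesis applies to their immediate subformulas. This proves the claim. The conclusion of a resolution is a propositional consequence of its premises and these equivalences.

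*The hole axioms are valid.* Suppose $R(i,j)$ and $R(i',j)$ hold in a position. If $j$ has positive level, then $i=i'=j-N$. If $j$ has level $0$, the pigeon pebbles of $i$ and $i'$ lie on the same element. They then have the same pigeon number, so again $i=i'$.

*The pigeon axioms are valid.* Let $i<m$, and take a position containing $i$ and $n$. Drop its other numbers. Since $m\le M$, the level of $i$ is at most $t+1$. If that level is below $t$, put $j=i+N$. Otherwise let $j<N$ be the hole number of the pigeon pebble of $i$. In either case $j<(t+1)N\le n$.

Add $j$ to the position. Then $R(i,j)$ holds. In the second case this is because two pebbles with the same hole number lie on the same element. The sequent

$$R(i,j)\vdash\bigvee_{j'<l}R(i,j')$$

is valid for $j<l\le n$, by induction on $l$. Hence the pigeon axiom holds in the extended position, and therefore in the original one.

An iterated conjunction of valid formulas is valid, by induction on its bound. Thus $\vdash\mathrm{PHP}(m,n)$ is valid. Tautological sequents are valid too, so the empty sequent is valid. This is impossible, because positions exist.

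The assertion about schemata follows from Proposition 1. ∎

## 6 Schematic Refutations with $n+1$ Pigeons

We now remove each condition of Definition 2 in turn. The first construction combines Cook's reduction of the pigeonhole principle [9] with the elimination of extension variables by substitution [10]. A global variable stores the extension variables.

**Theorem 4.** *The formulas $\mathrm{PHP}(n+1,n)$ have a refutation schema whose definitions use one ternary global variable and no numeric functions other than $0$ and $s$. Its derivations use the renaming convention stated after Definition 3.*

*Proof.* Let $h$ be a parameter and put $q^k_{ij}=R(X(k,i,j),h)$. Let $H_k$ be $\mathrm{PHP}(k+1,k)$ with $q^k_{ij}$ in place of $R(i,j)$. Define

$$c^k_{ij}=q^{k+1}_{ij}\vee\bigl(q^{k+1}_{ik}\wedge q^{k+1}_{k+1,j}\bigr),\qquad e^k_{ij}=\bigl(q^k_{ij}\leftrightarrow c^k_{ij}\bigr),$$

$$E^k(i,j)=\bigwedge_{i'<i}\bigwedge_{j'<k}e^k_{i'j'}\ \wedge\ \bigwedge_{j'<j}e^k_{ij'}.$$

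Proposition 2 gives a schematic derivation of

$$H_{k+1},\,E^k(k+1,0)\vdash H_k.\tag{2}$$

For the pigeon axioms, a pigeon $i\le k$ has a hole $j<k$ or sits in hole $k$. In the latter case, pigeon $k+1$ has a hole $j<k$. Either way $c^k_{ij}$ holds. For the hole axioms, let $i'<i\le k$ and $j<k$. Each of the four cases of $c^k_{ij}\wedge c^k_{i'j}$ contradicts a hole axiom of $H_{k+1}$.

We derive the sequents

$$A_k:\quad H_k,R(0,h)\vdash R(1,h),$$

$$B_{k,i,j}:\quad H_{k+1},E^k(i,j),R(0,h)\vdash R(1,h).$$

The sequent $A_0$ follows from the empty pigeon axiom of $H_0$. From $A_k$ and (2) we get $B_{k,k+1,0}$. The defining equations give $B_{k,i,k}$ from $B_{k,i+1,0}$, and $A_{k+1}$ from $B_{k,0,0}$.

It remains to pass from $B_{k,i,j+1}$ to $B_{k,i,j}$. Write $\Gamma$ for the antecedent of the latter. Unfolding gives

$$\Gamma,q^k_{ij},c^k_{ij}\vdash R(1,h)\qquad\text{and}\qquad\Gamma\vdash R(1,h),q^k_{ij},c^k_{ij}.$$

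Even after complete unfolding, $X(k,i,j)$ occurs only in the displayed atom $q^k_{ij}$. Resolve the first sequent with $R(0,h)\vdash R(0,h)$, substituting $0$ for this variable. Resolve the second with $R(1,h)\vdash R(1,h)$, substituting $1$. A cut on $c^k_{ij}$ and contractions yield $B_{k,i,j}$.

If the derivations of the $A_k$ are written in place, the recursive calls decrease $(k,\,k+1-i,\,k-j)$ lexicographically. We therefore have a schematic derivation of $A_n$.

Next, $\mathrm{PHP}(n+1,n)$ and the equivalences $q^n_{ij}\leftrightarrow R(i,j)$, for $i\le n$ and $j<n$, imply $H_n$. Cut with $A_n$ and eliminate these equivalences by the same procedure. The result is $R(0,h)\vdash R(1,h)$. For each $h<n$, a hole axiom now gives $R(0,h)\vdash$. This contradicts the pigeon axiom for $0$. ∎

The second construction is the standard induction over sets of occupied holes; compare [6].

**Theorem 5.** *The formulas $\mathrm{PHP}(n+1,n)$ have a refutation schema without global variables whose predicate definitions use $0$, $s$ and the primitive recursive function $\mathrm{bit}(c,j)$, the $j$-th binary digit of $c$.*

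*Proof.* Define $\mathrm{Zero}(0)=\top$ and $\mathrm{Zero}(s(y))=\bot$. Identify $c<2^n$ with a subset of $[n]$, and put

$$F(i,c)=\bigwedge_{j<n}\bigl(\mathrm{Zero}(\mathrm{bit}(c,j))\vee U(i,j)\bigr).$$

This says that every hole in $c$ contains a pigeon below $i$. For $i=|c|$ and $j\le n$, we derive

$$F(i,c),\ \bigvee_{j'<j}R(i,j')\vdash$$

by lexicographic induction on $(n-i,j)$.

The case $j=0$ is immediate. To pass from $j$ to $j+1$, we need $F(i,c),R(i,j)\vdash$. If $j\in c$, this follows from the hole axioms. Otherwise $i+1\le n$, and Proposition 2 gives

$$F(i,c),R(i,j)\vdash F(i+1,c\cup\{j\}).$$

The formula on the right is refuted by the induction hypothesis and the pigeon axiom for $i+1$.

Finally, $F(0,\emptyset)$ is derivable. So the case $c=\emptyset$, $j=n$ contradicts the pigeon axiom for $0$. ∎

## 7 Future Work and Applications

For plain systems, the required number of pigeons is exponential in a power of $n$, but we have not determined the power. Theorem 1 gives $2^{\delta n}$, whereas the exponent $\varepsilon$ in Theorem 3 depends on the schema and is very small. Can one plain schema succeed with $2^{o(n)}$ pigeons? We also leave open the number of pigeons required when addition is admitted in definitions. The squaring construction does not apply there, because addition can distinguish a large cell from a decoy by its length.

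For interactive proof analysis, the results indicate which extensions can help with the pigeonhole principle. Over plain definitions, stronger termination orders, more parameters, more tautologies and simultaneous recursion all leave the exponential requirement in place. The global variables of [7] remove it.

## References

1. Albert, M.H., Atkinson, M.D.: Simple permutations and pattern restricted permutations. Discrete Math. 300 (2005)
2. Atserias, A., Dalmau, V.: A combinatorial characterization of resolution width. J. Comput. Syst. Sci. 74 (2008)
3. Barrington, D.A.M., Immerman, N., Straubing, H.: On uniformity within NC¹. J. Comput. Syst. Sci. 41 (1990)
4. Beame, P., Impagliazzo, R., Krajíček, J., Pitassi, T., Pudlák, P., Woods, A.: Exponential lower bounds for the pigeonhole principle. STOC (1992)
5. Buresh-Oppenheim, J., Beame, P., Pitassi, T., Raz, R., Sabharwal, A.: Bounded-depth Frege lower bounds for weaker pigeonhole principles. ECCC TR02-023 (2002)
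6. Buss, S., Pitassi, T.: Resolution and the weak pigeonhole principle. CSL (1997)
7. Cerna, D., Leitsch, A., Lolic, A.: Schematic refutations of formula schemata. arXiv:1902.08055 (2019); revised version in J. Autom. Reasoning 65, 599–645 (2021)
8. Condoluci, A.: CERES in propositional proof schemata. Master's thesis, TU Wien (2016), arXiv:1701.05251
9. Cook, S.A.: A short proof of the pigeon hole principle using extended resolution. SIGACT News 8(4) (1976)
10. Cook, S.A., Reckhow, R.A.: The relative efficiency of propositional proof systems. J. Symb. Log. 44 (1979)
11. Dunchev, C., Leitsch, A., Rukhaia, M., Weller, D.: CERES for first-order schemata. arXiv:1303.4257 (2013)
12. Feferman, S., Vaught, R.L.: The first order properties of products of algebraic systems. Fund. Math. 47 (1959)
13. Gaifman, H.: On local and non-local properties. Logic Colloquium '81 (1982)
14. Hetzl, S., Vierling, J.: Unprovability results for clause set cycles. Theor. Comput. Sci. 935 (2022)
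15. Leitsch, A., Lolic, A.: Extracting Herbrand systems from refutation schemata. J. Log. Comput. 35(7) (2025)
16. Leitsch, A., Lolić, A., Mahler, S.: Schemata, cyclic proofs and Herbrand systems. arXiv:2606.23040 (2026)
17. Maciel, A., Pitassi, T., Woods, A.R.: A new proof of the weak pigeonhole principle. J. Comput. Syst. Sci. 64 (2002)
18. Paris, J.B., Wilkie, A.J., Woods, A.R.: Provability of the pigeonhole principle and the existence of infinitely many primes. J. Symb. Log. 53 (1988)
19. Raz, R.: Resolution lower bounds for the weak pigeonhole principle. J. ACM 51 (2004)
20. Razborov, A.A.: Resolution lower bounds for perfect matching principles. J. Comput. Syst. Sci. 69 (2004)
21. Shelah, S.: The monadic theory of order. Ann. of Math. 102 (1975)
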